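# A direct convergence proof for distributed source seeking with robot swarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bautista et al. steer a swarm to the maximum of an unknown field with two consensus estimators and a formation controller, and they analyze the loop by two nested singular perturbation arguments. We give a short, elementary proof of their theorem. The seeking command has at most unit length, so the robot speeds are bounded whatever the estimators do. The loop can then be treated as a cascade, and one linear estimate controls all its stages. As in the original, the swarm is assumed to lie in an annulus around the source and to satisfy a size condition during the mission. We make explicit that its radius stays bounded away from zero. Under these assumptions, the centroid reaches a prescribed neighborhood of the source and stays there once both estimators are fast enough. A single Lyapunov function also gives their theorem for constant-speed unicycles with a non-degenerate initial deployment, with heading errors taken as continuous real angles.

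## I. Introduction

### A. Motivation and aim

A robot swarm can locate the source of a signal by comparing readings taken at different points. Bautista, Acuaviva, Hinojosa, Yao, Jimenez and Garcia de Marina [1] do this without a central computer. One consensus protocol estimates the positions relative to the centroid. A second one combines these estimates with the readings to produce a direction of motion. Their main result [1, Theorem 1] is that the closed loop finds the source if the protocols are fast and the swarm keeps a suitable size and shape. Our aim is to prove it with elementary inequalities alone.

### B. Overview of the proof

The motion drives the estimators and the estimators drive the motion, so the analysis appears circular. However, each robot normalizes its estimate before using it. Its speed is therefore bounded before anything is known about the estimation errors, and fast estimators track the motion at all times, even next to the source.

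We then need only that every robot's estimate has a uniformly positive component along the gradient. The formation terms cancel at the centroid, so the signal there grows at a fixed rate until the target is reached.

### C. Existing proofs: comparisons and credits

The proof in [1] studies the estimators with frozen inputs, builds two boundary-layer systems and two reduced systems, and invokes a singular perturbation theorem twice. It then uses convergence of the formation and an ascent criterion from [2]. Standard singular perturbation theorems [4, Ch. 11] require a regular vector field, whereas the normalized command is discontinuous, including at the prescribed initial state. Our proof uses no reduced system, no perturbation theorem and no convergence of the formation. We know of no other proof for this closed loop.

The ingredients have precedents. The weighted sum of readings comes from Briñón-Arranz, Schenato and Seuret [5]. Its Taylor expansion for general deployments, and the use of the signal at the centroid as a Lyapunov function, appear in [2]. Lemma 2 is the standard input-to-state bound for dynamic average consensus [6]. Using a bounded control to shield a plant from a fast observer is an idea of Esfandiari and Khalil [7].

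For unicycles, the closest results are [1, Theorem 2] and its precursor [3, Theorem III.4]. We reprove their bounds on the deformation and on the turning rate of the desired direction. We replace the alignment proposition and the buffer-zone argument of [1] by one Lyapunov function. Its correction term comes from the usual integration by parts for oscillatory integrals [8, Ch. VIII].

### D. Relation to the original statements

- **Mission.** In [1], the hypotheses hold during a mission whose duration is not specified. We require them only while the signal at the centroid is below a target level. Remark 1 treats two other readings.
- **Uniformity.** The estimator speeds are chosen before the trajectory exists, so we state a lower bound on the swarm radius that [1] leaves implicit. See Remark 2 and Proposition 1.
- **Time scales.** The ordering $\epsilon_x<\epsilon_\mu$ required in [1] is not needed.
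- **Angles.** Unicycle heading errors are continuous real angles, as in the calculations of [1] and the definition in [3]. We make no claim for a controller that wraps each error separately.

### E. Organization

Section II fixes the setting, and Section III bounds the ascent from below. Section IV proves the main theorem. Section V treats unicycles, and Section VI concludes.

## II. Preliminaries and problem formulation

### A. Notation and graph

There are $N$ robots in $\mathbb R^m$, with $N>m\ge2$, linked by a connected undirected graph $\mathcal G$. A symbol without a robot index denotes the stacked vector. We write $L$ for the Kronecker product of the graph Laplacian with $I_m$, and $\lambda>0$ for its smallest nonzero eigenvalue.

The orthogonal projection onto the zero-sum vectors is $(\Pi y)_i=y_i-\frac1N\sum_jy_j$. It satisfies $L\Pi=\Pi L=L$.

Differential equations and inequalities are understood almost everywhere. To *clip* a function $f$ to $[a,b]$ is to replace it by $\min\{\max\{f,a\},b\}$. For locally Lipschitz $f$, clipping keeps the derivative where $a<f<b$ and makes it zero at almost every other time.

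### B. Deployment

The positions are $p_i$, the centroid is $p_c=\frac1N\sum_ip_i$, and the *deployment* is $x=\Pi p$. Its radius and covariance are

$$D=\max_i\|x_i\|,\qquad P=\frac1N\sum_ix_ix_i^\top .$$

The deployment is *non-degenerate* if $P$ is positive definite. Since $\operatorname{tr}P\le D^2$ and $m\ge 2$, we always have $\lambda_{\min}(P)\le D^2/2$.

### C. The scalar field and problem statement

**Definition 1.** A *signal* is a $C^2$ function $\sigma:\mathbb R^m\to(0,\infty)$ that tends to zero at infinity and whose only critical point is its maximizer $p_\sigma$. Its gradient and Hessian satisfy $\|\nabla\sigma\|\le K$ and $\|H_\sigma\|\le2M$ everywhere.

**Problem 1 (Source seeking).** Given $\epsilon>0$, achieve $\|p_c(t)-p_\sigma\|<\epsilon$ for all $t$ after some finite time.

The maximum of $\sigma$ outside the open $\epsilon$-ball around $p_\sigma$ is attained and is less than $\sigma(p_\sigma)$. We can therefore fix a level $b\in(0,\sigma(p_\sigma))$ such that

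$$\sigma(z)\ge b\quad\Longrightarrow\quad\|z-p_\sigma\|<\epsilon. \tag{1}$$

A *mission time* is a time at which $\sigma(p_c)<b$. Throughout, $g:=\nabla\sigma(p_c)$.

## III. The ascending direction

The robots try to follow

$$\mu_c:=\frac1N\sum_i\sigma(p_i)x_i, \tag{2}$$

which is $D^2L_\sigma$ in the notation of [1]. Fix an annulus $\mathcal S=\{z:r\le\|z-p_\sigma\|\le R\}$, with $0<r<R$, and positive constants such that $\|\nabla\sigma\|\ge K_{\mathcal S}$ and $\|H_\sigma\|\le2M_{\mathcal S}$ on $\mathcal S$.

The conditions of [1, Proposition 2] are that the *swarm lies in* $\mathcal S$, meaning $p_c,p_1,\dots,p_N\in\mathcal S$, and that

$$M_{\mathcal S}D^3<K_{\mathcal S}\,\lambda_{\min}(P). \tag{3}$$

They give an explicit margin of ascent, even when (3) is nearly an equality.

**Lemma 1 (Ascent).** *If the swarm lies in $\mathcal S$ and satisfies (3), then $g^\top\mu_c\ge M_{\mathcal S}^2D^4/3$.*

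*Proof.* Write $\sigma(p_i)=\sigma(p_c)+g^\top x_i+r_i$. Then

$$|r_i|\le1.1\,M_{\mathcal S}D^2. \tag{4}$$

This is Taylor's theorem when the segment $[p_c,p_i]$ lies in $\mathcal S$. The factor $1.1$ covers segments that cut the hole of the annulus (Appendix A).

Put $q=(g^\top Pg)^{1/2}$. By (3),

$$q\ge K_{\mathcal S}\sqrt{\lambda_{\min}(P)}>\frac{M_{\mathcal S}D^3}{\sqrt{\lambda_{\min}(P)}}\ge\sqrt2\,M_{\mathcal S}D^2 .$$

Using $\sum_ix_i=0$ and the Cauchy–Schwarz inequality,

$$g^\top\mu_c=q^2+\frac1N\sum_ir_i\,g^\top x_i\ge q\,(q-1.1M_{\mathcal S}D^2)\ge\tfrac13M_{\mathcal S}^2D^4.\qquad\blacksquare$$

## IV. The distributed source-seeking system

### A. Slow-fast closed loop

Fix a gain $k_f>0$, a desired deployment $x_d=\Pi x_d$ and the initial positions. In stacked form, the system of [1] is

$$
\begin{aligned}
\epsilon_x\dot{\hat x}&=-L(\hat x-x), & \hat x(0)&=0,\\
\epsilon_\mu\dot{\hat\mu}&=-L(\hat\mu-\mu), & \hat\mu(0)&=0,\\
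\dot p&=v-k_fL(x-x_d),
\end{aligned}\tag{5}
$$

where

$$\mu_i=\sigma(p_i)\hat x_i,\qquad\mu_c^i=\mu_i-\hat\mu_i,\qquad v_i=\mu_c^i/\|\mu_c^i\|.$$

When $\mu_c^i=0$, as happens at $t=0$, we allow any $v_i$ with $\|v_i\|\le1$. Our results hold for every locally absolutely continuous solution. These include the Filippov solutions, which exist for all $t\ge0$ because the right-hand side grows at most linearly [9, Ch. 2].

Since $\Pi L=L$, both $\hat x$ and $\hat\mu$ remain zero-sum, and $\dot p_c=\frac1N\sum_iv_i$.

### B. Estimation of the ascending direction

**Lemma 2 (Consensus bound).** *If $w$ is zero-sum and $\dot w=-kLw+f$ with $k>0$, then for $s\le t$,*

$$\|w(t)\|\le e^{-k\lambda(t-s)}\|w(s)\|+\frac1{k\lambda}\operatorname*{ess\,sup}_{[s,t]}\|f\|. \tag{6}$$

*Proof.* The input $f=\dot w+kLw$ is zero-sum, and $e^{-kLt}$ has norm $e^{-k\lambda t}$ on the zero-sum vectors. Apply variation of constants. $\blacksquare$

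The next lemma makes no assumption on the location or shape of the swarm.

**Lemma 3 (Tracking).** *Let $h:=\max\{\epsilon_x,\epsilon_\mu\}\le1$. There is a constant $C$, depending only on $\sigma,\mathcal G,k_f,x_d$ and $x(0)$, such that every solution of (5) satisfies, for all $i$ and $t>0$,*

$$\|\mu_c^i\|\le C,\qquad\|\mu_c^i-\mu_c\|\le Ch\,(1+1/t). \tag{7}$$

*Proof.* Write $\lesssim$ for an inequality up to such a constant. Let $y_i:=\sigma(p_i)x_i$, whose average is $\mu_c$. We apply Lemma 2 to each equation of (5).

*Motion.* For $w=x-x_d$ we have $\dot w=-k_fLw+\Pi v$, with $\|\Pi v\|\le\sqrt N$. Hence $\|x\|\lesssim1$, and then $\|\dot p\|\lesssim1$. Since $\sigma$ and $\nabla\sigma$ are bounded, $\|\dot x\|,\|y\|,\|\dot y\|\lesssim1$.

*First estimator.* For $w=\hat x-x$ we have $\dot w=-\epsilon_x^{-1}Lw-\dot x$. Hence

$$\|\mu-y\|\lesssim\|\hat x-x\|\lesssim e^{-\lambda t/h}+h.$$

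*Second estimator.* For $w=\hat\mu-\Pi y$ we have

$$\dot w=-\epsilon_\mu^{-1}Lw+\epsilon_\mu^{-1}L(\mu-y)-\Pi\dot y.$$

Hence

$$\|w(t)\|\lesssim e^{-\lambda(t-s)/h}\|w(s)\|+e^{-\lambda s/h}+h.$$

Taking $s=0$ gives $\|w\|\lesssim1$. Taking $s=t/2$ then gives $\|w(t)\|\lesssim e^{-\lambda t/(2h)}+h$.

Finally, $\mu_c^i-\mu_c=(\mu_i-y_i)-w_i$. Both claims follow, because $\|\mu_c\|\lesssim1$ and $e^{-\lambda t/(2h)}\le\min\{1,2h/(\lambda t)\}$. $\blacksquare$

### C. Solution to the source-seeking problem

Fix $d>0$. We call the swarm *admissible* if it lies in $\mathcal S$, satisfies (3) and has $D\ge d$.

**Theorem 1** (cf. [1, Theorem 1]). *Let $\sigma$ be a signal and let $\mathcal G$ be connected and undirected. There is $h^*>0$ such that, for all $\epsilon_x,\epsilon_\mu\in(0,h^*)$, every solution of (5) that is admissible at all mission times solves Problem 1.*

*Proof.* Put $\eta=M_{\mathcal S}^2d^4/3$ and fix any $\tau>0$. Choose $h^*\le1$ with $Ch^*(1+1/\tau)\le\eta/(2K)$. If the swarm is admissible at a time $t\ge\tau$, Lemmas 1 and 3 give

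$$g^\top\mu_c^i\ge\eta-K\|\mu_c^i-\mu_c\|\ge\eta/2\qquad\text{for every }i.$$

In particular $\mu_c^i\ne0$, and

$$\frac{\mathrm d}{\mathrm dt}\sigma(p_c)=\frac1N\sum_i\frac{g^\top\mu_c^i}{\|\mu_c^i\|}\ge\frac{\eta}{2C}. \tag{8}$$

Thus $\min\{\sigma(p_c),b\}$ is nondecreasing on $[\tau,\infty)$, and it grows at least at this rate until it equals $b$. So $\sigma(p_c(t))\ge b$ for all $t\ge\tau+2Cb/\eta$, and (1) finishes the proof. $\blacksquare$

*Remark 1 (Other readings of the mission).* If the mission means all $t\ge0$, the hypothesis is stronger than ours, so Theorem 1 applies for every $\epsilon$. That reading is in fact empty for small $h$, since (8) cannot hold forever.

If the mission ends at the first entry into the $\epsilon$-ball, Theorem 1 shows that this entry occurs. Otherwise the swarm would always be admissible, and the theorem would give a contradiction. To keep the centroid in the ball afterwards we use the level $b$, because ascent preserves superlevel sets but need not preserve balls.

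*Remark 2 (The bound $D\ge d$).* The argument of [1] relies on such a bound too. It treats $\mu_c/\|\mu_c\|$ as a regular vector field, which requires $\mu_c$ to stay away from zero, and $\|\mu_c\|\le KD^2$.

### D. Checking the hypotheses

The following two results are not used in Theorem 1. They obtain admissibility from the design data, and their proofs are in Appendix B.

Let $x^\circ(t)=x_d+e^{-k_fLt}(x(0)-x_d)$ be the deployment produced by the formation controller alone, and let $\mathcal X=\{x^\circ(t):t\ge0\}\cup\{x_d\}$. In both readings of Remark 1, the bound $D\ge d$ is automatic unless this controller shrinks the swarm to a point.

**Proposition 1.** *Suppose $0\notin\mathcal X$. There is $d>0$ such that, for all small $h$ and every $t_1$, a solution that lies in $\mathcal S$ and satisfies (3) on $[0,t_1]$ is admissible on $[0,t_1]$. If every element of $\mathcal X$ satisfies (3), then (3) need not be assumed along the solution.*

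With a strong formation controller, no assumption on the trajectory remains.

**Proposition 2.** *Fix $\sigma$, $\mathcal G$, $p(0)$, $\epsilon$ and a non-degenerate deployment $x^*$, and let $x_d=sx^*$. If $s>0$ is chosen small enough, then $k_f$ large enough, and then $h$ small enough, every solution of (5) solves Problem 1.*

## V. Source seeking with constant-speed unicycles

Let $m=2$ and $u_i=(\cos\alpha_i,\sin\alpha_i)^\top$. As in [1, Section V], the robots track $u_d=Pg/\|Pg\|$ by

$$\dot p_i=u_i,\qquad\dot\alpha_i=-\kappa\delta_i,\qquad\delta_i=\alpha_i-\alpha_d, \tag{9}$$

with $\delta_i(0)\in(-\pi,\pi]$. Here $\alpha_d$ is a real function of time, common to all robots. It is a continuous argument of $u_d$ on each interval where $u_d$ is defined, and it is arbitrary at other times. Continuous angles are the convention of [3, Eq. (9)]. They give the identities $\dot\delta_i=\dot\alpha_i-\dot\alpha_d$ and $\delta_i-\delta_j=\alpha_i-\alpha_j$ used in [1].

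Near the source, $\alpha_d$ may spin and the errors may become large. We therefore add to $\sigma(p_c)$ a correction that is small for all values of the errors.

**Theorem 2** (cf. [1, Theorem 2]). *Let $\sigma$ be a signal, $x(0)$ non-degenerate, $p_c(0)\ne p_\sigma$ and $\epsilon>0$. For all sufficiently large $\kappa$, every solution of (9) on $[0,\infty)$ solves Problem 1.*

*Proof.* Each difference $\alpha_i-\alpha_j$ equals its initial value times $e^{-\kappa t}$. Hence

$$\|\dot x_i\|=\|u_i-\dot p_c\|\le2\pi e^{-\kappa t},\qquad\|x_i(t)-x_i(0)\|\le2\pi/\kappa. \tag{10}$$

For large $\kappa$, the deployment thus stays in a fixed compact set $\mathcal Y$ of non-degenerate deployments.

Choose $\rho\in(0,b)$ with $3\rho<\sigma(p_c(0))$ and $b+2\rho<\sigma(p_\sigma)$. The set $\mathcal C=\{\rho\le\sigma\le b+2\rho\}$ is compact and omits $p_\sigma$. Near $\mathcal C\times\mathcal Y$, the vector $u_d$ is a $C^1$ function of $(p_c,x)$, and $g^\top u_d>0$. Since the speeds are bounded, there are $\gamma,\Omega>0$, independent of $\kappa$, such that $g^\top u_d\ge\gamma$ and $|\dot\alpha_d|\le\Omega$ whenever $p_c\in\mathcal C$. At such times, $\delta:=\delta_1$ satisfies

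$$g^\top u_1\ge\gamma-K|\delta|,\qquad|\dot\delta|\le\kappa|\delta|+\Omega,\qquad\tfrac{\mathrm d}{\mathrm dt}|\delta|\le-\kappa|\delta|+\Omega. \tag{11}$$

Let $n$ be $u_1$ rotated by $+\pi/2$, so that $\dot n=\kappa\delta u_1$. Define

$$W=\sigma(p_c)-\frac1\kappa\Big(\frac{\delta}{1+\delta^2}\,g^\top n+3K\arctan|\delta|+2\pi Ke^{-\kappa t}\Big).$$

Take $\kappa\ge\max\{12K/\rho,\ 2M/K,\ 8K\Omega/\gamma\}$. Then $|W-\sigma(p_c)|\le12K/\kappa\le\rho$. So $W(0)>2\rho$, and $2\rho<W<b+\rho$ implies $p_c\in\mathcal C$.

We differentiate $W$ at such times. By (10), the exponential term compensates for replacing $g^\top\dot p_c$ by $g^\top u_1$. The term containing $\dot n$ then reduces $g^\top u_1$ to $g^\top u_1/(1+\delta^2)$. Also $\|\dot g\|\le2M$, and the derivative of $\delta\mapsto\delta/(1+\delta^2)$ has modulus at most $1/(1+\delta^2)$. With (11), this gives

$$
\begin{aligned}
(1+\delta^2)\dot W&\ge g^\top u_1-K\Big(|\delta|+\frac\Omega\kappa\Big)-\frac{2M}\kappa|\delta|+3K\Big(|\delta|-\frac\Omega\kappa\Big)\\
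&\ge\gamma-\frac{4K\Omega}\kappa+\Big(K-\frac{2M}\kappa\Big)|\delta|\ \ge\ \frac\gamma2 .
\end{aligned}\tag{12}
$$

Clip $W$ to $[2\rho,b+\rho]$. The clipped function is constant near any time with $p_c=p_\sigma$, so it is locally Lipschitz. By (12), it is nondecreasing.

If it never reached $b+\rho$, then $p_c$ would stay in $\mathcal C$ and (11) would keep $\delta$ bounded. Then (12) would force $W\to\infty$, which is impossible. Hence $\sigma(p_c)\ge W-\rho\ge b$ from some time on, and (1) applies. $\blacksquare$

## VI. Conclusion

Normalizing the seeking command bounds the motion independently of the estimators. For a swarm that is admissible during the mission, convergence then follows from one consensus bound and one Taylor estimate, with no ordering of the two estimator speeds. For unicycles with continuous heading errors, a bounded correction to the signal at the centroid gives the same kind of monotonicity. We have not determined whether admissibility persists after the first arrival for an arbitrary formation gain.

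## Appendix

### A. Proof of (4) when the segment cuts the hole

Set $p_\sigma=0$, and let $z$ maximize $\sigma$ on $\{\|z\|\ge r\}$. Since $z$ is not critical, $\|z\|=r$ and $\nabla\sigma(z)$ points toward the origin. The second derivative of $\sigma$ along a great circle through $z$, with unit tangent $\xi$, is

$$\xi^\top H_\sigma(z)\xi+\|\nabla\sigma(z)\|/r\le0.$$

Hence $K_{\mathcal S}\le2M_{\mathcal S}r$. Together with (3) and $\lambda_{\min}(P)\le D^2/2$, this gives $D<r$.

The part of $[p_c,p_i]$ inside the hole is therefore a chord shorter than $r$. Replacing it by the shorter great-circle arc gives a path in $\mathcal S$ of length $\ell\le\pi D/3$. At arc length $s$ along this path, $\|\nabla\sigma-g\|\le2M_{\mathcal S}s$. Integrating gives $|r_i|\le M_{\mathcal S}\ell^2$, and $\pi^2/9<1.1$. $\blacksquare$

### B. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Since $\mathcal X$ is compact and omits $0$, there are $\rho,d>0$ such that every deployment within distance $\rho$ of $\mathcal X$ has $D\ge d$. If the open condition (3) holds on $\mathcal X$, shrink $\rho$ so that it holds for all these deployments.

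The difference $w=x-x^\circ$ satisfies $\dot w=-k_fLw+\Pi v$ and $w(0)=0$. As $L$ is positive semidefinite, $\|w\|\le\rho/2$ up to time $\tau=\rho/(2\sqrt N)$.

On $[\tau,t_1]$, the swarm is admissible as long as $\|w\|\le\rho$. Lemma 1 then gives $\|\mu_c\|\ge M_{\mathcal S}^2d^4/(3K)$, and Lemma 3 gives

$$\Big\|v_i-\frac{\mu_c}{\|\mu_c\|}\Big\|\le\frac{2\|\mu_c^i-\mu_c\|}{\|\mu_c\|}=O(h),$$

uniformly in $t$ and $t_1$. Thus $\|\Pi v\|=O(h)$, and Lemma 2 yields $\|w\|\le\rho/2+O(h)<\rho$ for small $h$. By continuity, $\|w\|$ never reaches $\rho$ on $[0,t_1]$. $\blacksquare$

*Proof of Proposition 2.* Put $a=\frac12\min\{\sigma(p_c(0)),b\}$ and $\tau=a/(2K)$. Since $\|\dot p_c\|\le1$, we have $\sigma(p_c(\tau))>a$. Choose $\mathcal S$ with $\{a\le\sigma\le b\}$ in its interior.

For $x=sx^*$, the two sides of (3) scale as $s^3$ and $s^2$. So for small $s$ there are $\rho,d>0$ such that the swarm is admissible whenever $\|x-x_d\|\le\rho$ and $a\le\sigma(p_c)\le b$. For large $k_f$, Lemma 2 gives

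$$\|x(t)-x_d\|\le e^{-k_f\lambda\tau}\|x(0)-x_d\|+\frac{\sqrt N}{k_f\lambda}\le\rho\qquad(t\ge\tau).$$

For small $h$, inequality (8) therefore holds whenever $t\ge\tau$ and $a<\sigma(p_c)<b$. Clipping $\sigma(p_c)$ to $[a,b]$ shows that $\sigma(p_c)\ge b$ from some time on. $\blacksquare$
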